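# Accuracy at the Top with Unbounded, Input-Dependent Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

The margin bound of Boyd, Cortes, Mohri and Radovanovic for accuracy at the top assumes that the scores and a constant threshold lie in $[-M,M]$. It charges $2M/(\rho\sqrt m)$ for the choice of the threshold, where $\rho$ is the margin and $m$ the sample size. We show that the threshold can be any function from a class of pseudo-dimension $d$, at a cost of $C\sqrt{d/m}$ for an absolute constant $C$. Neither scores nor thresholds need be bounded, and the Rademacher term keeps its original coefficient. A lower bound shows that this coefficient and the order of the additional term are simultaneously optimal. We also give a sharper bound for small top fractions and one that does not use the true quantile. The results follow from a contraction inequality that holds uniformly over a family of input-dependent losses.

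## 1 Introduction

A retrieval system typically displays the items whose scores exceed a threshold, chosen so that a prescribed fraction of the items pass. The threshold is fitted on the same data as the scores, and it often varies with the query or the user. It is therefore important to know how much this choice adds to the generalization error.

Boyd et al. [6, Theorem 1] proved the following for a set $H$ of functions with values in $[-M,M]$. With probability at least $1-\delta$, for all $h\in H$ and all constants $t\in[-M,M]$,

$$R(h,t)\le \widehat R_\rho(h,t)+\frac1\rho\Big(\mathfrak R_m^{D_1}(H)+\mathfrak R_m^{D_2}(H)\Big)+\frac{2M}{\rho\sqrt m}+\sqrt{\frac{\log(1/\delta)}{2m}}. \tag{1}$$

Other guarantees at the top concern empirical risk minimization [9], surrogates of precision [14], quantile estimators [18], and scoring functions of finite pseudo-dimension [22].

The margin theory behind (1), due to [15], has since been sharpened. There are relative deviation bounds [10], tight bounds for halfspaces of bounded norm [16], and sharp rates in terms of the fat-shattering dimension [1]. The first two also exploit a small empirical loss, which we do not attempt here. To apply these results, one absorbs the threshold into the hypothesis, so they leave its separate cost undetermined. The closest work on that cost consists of the chain rules [19, 11, 8]. Chu and Raginsky [8, Proposition 2] bound the complexity of $H$ composed with a family of $1/\rho$-Lipschitz functions by $\frac C\rho(\widehat{\mathfrak R}(H)+M/\sqrt m)$. This retains the range $M$ and loses a constant factor in the main term.

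For thresholds in a class of pseudo-dimension $d$ bounded by $M$, the proof of (1) gives a cost of order $(M/\rho)\sqrt{d/m}$. A covering argument makes the dependence on $M/\rho$ logarithmic, but does not remove it. Yet when $H$ contains a single function, VC theory gives $\sqrt{d/m}$ whatever the range.

We prove that the cost is at most $C\sqrt{d/m}$ for every $H$, with all other terms of (1) unchanged. In particular, for constant thresholds, $2M/\rho$ is replaced by an absolute constant and the boundedness assumption disappears. The bound contains both the Rademacher margin bound and the VC bound without logarithmic factor. To our knowledge, it is the first to combine them additively with no dependence on the range.

Section 2 collects notation and known tools. Section 3 formulates the problem and proves the contraction inequality. Section 4 derives the learning guarantees, and Section 5 gives a matching lower bound and examples.

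## 2 Preliminaries

We use the setting of [6]. A distribution $D$ on $\mathcal X\times\mathcal X$ generates pairs $(x,x')$ in which $x'$ is the preferred item. Its marginals are $D_1$ and $D_2$, and $D'=(D_1+D_2)/2$. The sample $S$ consists of $m$ independent pairs $(x_i,x_i')$, whose first and second components form $S_1$ and $S_2$.

For $U\subseteq\mathbb R^m$, let $b(U)=\mathrm E\sup_{u\in U}\langle\sigma,u\rangle$, where $\sigma$ is uniform on $\{-1,1\}^m$. For a map $u\colon\Theta\to\mathbb R^m$, we write $b(u)$ for $b(u(\Theta))$. The empirical Rademacher complexity is

$$\widehat{\mathfrak R}_{S_1}(H)=\tfrac1m\, b\big(\{(h(x_i))_{i\le m}:h\in H\}\big),$$

and $\mathfrak R_m^{D_1}(H)$ is its expectation. The same notation applies to $S_2$ and $D_2$.

The pseudo-dimension of a class $\mathcal T$ of real functions is the VC-dimension of the sets $\{(x,s):s>t(x)\}$, $t\in\mathcal T$. It is at most $d$ for a vector space of dimension $d$. Throughout, $d\ge1$, and $C,c$ denote positive absolute constants that may change between occurrences. We adopt the usual measurability conventions for suprema.

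We will use five known facts.

**(F1) Rademacher bounds** [20, Theorem 3.3 and its proof]. Let $G$ be a class of $[0,1]$-valued functions. With probability at least $1-\delta$, all $g\in G$ satisfy
$$\mathrm Eg\le\widehat{\mathrm E}g+2\mathfrak R_m(G)+\sqrt{\log(1/\delta)/(2m)}.$$
The same holds with $\widehat{\mathfrak R}_S(G)$ in place of $\mathfrak R_m(G)$ and last term $3\sqrt{\log(2/\delta)/(2m)}$. For either sign, $Z=\sup_g\pm(\mathrm Eg-\widehat{\mathrm E}g)$ satisfies $\mathrm EZ\le2\mathfrak R_m(G)$.

**(F2) Bousquet's inequality** [5]. If moreover $\operatorname{Var}g\le\nu$ on $G$, then with probability at least $1-e^{-s}$,
$$Z\le\mathrm EZ+\sqrt{2(\nu+2\mathrm EZ)s/m}+s/(3m).$$

**(F3) Covering** [12]. Consider a family of sets of VC-dimension at most $d$, a probability measure, and $\eta\in(0,1]$. There are at most $(C/\eta)^d$ members such that every member differs from one of them on a set of measure at most $\eta$.

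**(F4) Talagrand's convex concentration** (see [4, Chapter 7]). Let $F(\sigma)=\max_\theta[a_\theta+\langle\sigma,u_\theta\rangle]$ be a finite maximum with $\|u_\theta\|_2^2\le k$. Then $\mathrm Ee^{\lambda(F-\mathrm EF)}\le e^{C\lambda^2k}$ for all $\lambda\in\mathbb R$.

**(F5) Minoration** (see [17, Section 4.5]). If $U\subset\mathbb R^m$ consists of $J\ge2$ points at pairwise $\ell_1$-distance at least $L$, then
$$b(U)\ge cL\min\big\{1,\sqrt{(\log J)/m}\big\}.$$

This form of (F5) can also be read off from [3]. That paper gives $U\subseteq U_1+U_2$, where both the $\ell_1$-radius of $U_1$ and the Gaussian width of $U_2$ are at most $Cb(U)$. If $Cb(U)<L/4$, the components in $U_2$ are $L/(2\sqrt m)$-separated in $\ell_2$, and Sudakov's inequality applies.

## 3 Accuracy at the top with variable thresholds

### 3.1 Problem formulation

Let $\Phi_\rho(s)=\min\{1,\max\{0,1-s/\rho\}\}$. For a scoring function $h$ and a threshold function $t$, define

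$$R(h,t)=\tfrac12\,\mathrm E_{(x,x')\sim D}\big[1_{h(x)>t(x)}+1_{h(x')<t(x')}\big].$$

The empirical margin loss is $\widehat R_\rho(h,t)=\frac12\big(\widehat A(h,t)+\widehat B(h,t)\big)$, where

$$\widehat A(h,t)=\frac1m\sum_{i=1}^m\Phi_\rho\big(t(x_i)-h(x_i)\big),\qquad \widehat B(h,t)=\frac1m\sum_{i=1}^m\Phi_\rho\big(h(x_i')-t(x_i')\big).$$

For constant $t$, these are the quantities in (1).

We regard the threshold as part of the loss. Call a family $\mathcal F$ of functions $f\colon\mathcal X\times\mathbb R\to[0,1]$ *$(\rho,d)$-regular* if:

- each $f(x,\cdot)$ is non-decreasing and $1/\rho$-Lipschitz;
- for each $\ell\in(0,1)$, the sets $\{(x,s):f(x,s)>\ell\}$, $f\in\mathcal F$, have VC-dimension at most $d$.

The second condition is the weak VC-major property of [2]. If $\mathcal T$ has pseudo-dimension at most $d$, then both families

$$\{(x,s)\mapsto\Phi_\rho(t(x)-s)\}_{t\in\mathcal T},\qquad\{(x,s)\mapsto1-\Phi_\rho(s-t(x))\}_{t\in\mathcal T} \tag{2}$$

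are $(\rho,d)$-regular. Indeed, their level sets are $\{s>t(x)-\rho(1-\ell)\}$ and $\{s>t(x)+\rho\ell\}$.

### 3.2 A comparison lemma

The classical contraction proof [17] replaces one coordinate at a time and compares the two maximizers obtained by flipping its sign. It fails when these maximizers use different losses. We make that event unlikely by adding exponential noise, as in the perturbed leader algorithm [13]. The noise is added at every scale, in the spirit of algorithmic chaining [7].

For a pair $\theta,\theta'$, write $\Delta w_i=w_i(\theta)-w_i(\theta')$, and likewise for other maps.

**Lemma 1** *Let $\Theta$ be finite and $v,w\colon\Theta\to\mathbb R^m$. Let $\mathcal A_0=\{\Theta\},\mathcal A_1,\mathcal A_2,\dots$ be partitions of $\Theta$. Let $g_{n,i}\colon\Theta\to[0,\infty)$ satisfy $\sum_ig_{n,i}\le\gamma_n$, where $0<\gamma_n\to0$. Suppose that, whenever $\kappa_i:=|\Delta w_i|-|\Delta v_i|$ is positive, we have $|\Delta w_i|\le3$ and*

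$$\kappa_i\,|\Delta w_i|^{1/2}\le g_{n,i}(\theta)+g_{n,i}(\theta') \tag{3}$$

*for every $n$ such that $\theta$ and $\theta'$ share a cell of $\mathcal A_n$. Then*

$$b(w)\le b(v)+6\sum_{n\ge1}\sqrt{\gamma_{n-1}\log(e|\mathcal A_n|)}.$$

*Proof.* Fix $n_0$. Sums over $n$ in this proof run from $1$ to $n_0$. Set $\beta_n=\sqrt{\log(e|\mathcal A_n|)/(7\gamma_{n-1})}$. For each $n$ and $A\in\mathcal A_n$, draw an independent exponential variable $\xi_{n,A}$ of rate $\beta_n$. Let $\xi(\theta)$ be the sum of the variables attached to the cells containing $\theta$. Define the penalties $p_i=7\sum_n\beta_ng_{n-1,i}$, and let

$$V_j=\mathrm E\max_\theta\Big[\xi(\theta)+\sum_{i\le j}\sigma_iv_i(\theta)+\sum_{i>j}\big(\sigma_iw_i(\theta)-p_i(\theta)\big)\Big].$$

The maximum of $N$ standard exponential variables has mean at most $\log(eN)$. Therefore

$$V_0\ge b(w)-7\sum_n\beta_n\gamma_{n-1},\qquad V_m\le b(v)+\sum_n\frac{\log(e|\mathcal A_n|)}{\beta_n}. \tag{4}$$

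Fix $j$, and let $X(\theta)$ be the expression in brackets without its $j$-th term. Let $\theta_\pm$ maximize $F_\pm=X-p_j\pm w_j$, with ties broken by a fixed order. Taking differences for the pair $(\theta_+,\theta_-)$, we have

$$2V_{j-1}=\mathrm E\big[X(\theta_+)+X(\theta_-)+\Delta w_j-p_j(\theta_+)-p_j(\theta_-)\big].$$

In $V_j$, assign $\theta_+$ and $\theta_-$ to the two values of $\sigma_j$ in the better order. This gives $2V_j\ge\mathrm E[X(\theta_+)+X(\theta_-)+|\Delta v_j|]$, so

$$2(V_{j-1}-V_j)\le\mathrm E\big[\kappa_j-p_j(\theta_+)-p_j(\theta_-)\big]. \tag{5}$$

Let $\Gamma_n^\pm$ be $F_\pm(\theta_\pm)$ minus the maximum of $F_\pm$ outside the $\mathcal A_n$-cell of $\theta_\pm$. This gap is almost surely positive, and is infinite if there is only one cell. Put $\omega(s)=\sqrt{2/s}\,1_{s\le6}$, so that $\int_0^\infty\omega\le7$. We claim that

$$\kappa_j\le(2\gamma_{n_0})^{2/3}+\sum_n\sum_\pm g_{n-1,j}(\theta_\pm)\,\omega(\Gamma_n^\pm). \tag{6}$$

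We may assume $\kappa_j>0$. If $\theta_+$ and $\theta_-$ share a cell of $\mathcal A_{n_0}$, then (3) and $\kappa_j\le|\Delta w_j|$ give $\kappa_j^{3/2}\le2\gamma_{n_0}$. Otherwise, let $n\ge1$ be the first index at which they lie in different cells. In the identity

$$[F_+(\theta_+)-F_+(\theta_-)]+[F_-(\theta_-)-F_-(\theta_+)]=2\Delta w_j,$$

both brackets are non-negative. Hence $\Gamma_n^\pm\le2|\Delta w_j|\le6$, and so $|\Delta w_j|^{-1/2}\le\omega(\Gamma_n^\pm)$. Now (3) at index $n-1$ proves (6).

Next fix a sign, an index $n$ and a cell $A\ne\Theta$ of $\mathcal A_n$. Condition on everything except $\xi_{n,A}$. The maximizer $\theta_A$ of $F_\pm$ within $A$ is then determined. The variable $Y=\max_AF_\pm-\max_{\Theta\setminus A}F_\pm$ is a translate of $\xi_{n,A}$, so its density at any $s>0$ is at most $\beta_n\Pr[Y>s]\le\beta_n\Pr[Y>0]$. Up to a null event, $\theta_\pm\in A$ exactly when $Y>0$, and in that case $\theta_\pm=\theta_A$ and $\Gamma_n^\pm=Y$. Integrating and summing over $A$ yields

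$$\mathrm E\big[g_{n-1,j}(\theta_\pm)\,\omega(\Gamma_n^\pm)\big]\le7\beta_n\,\mathrm E\,g_{n-1,j}(\theta_\pm).$$

Thus, in expectation, the penalties in (5) absorb the double sum in (6). It follows that $V_0-V_m\le\frac m2(2\gamma_{n_0})^{2/3}$. Combine this with (4), use $2\sqrt7\le6$, and let $n_0\to\infty$. □

### 3.3 Analysis of the loss class

Fix points $x_1,\dots,x_m$, a $(1,d)$-regular family $\mathcal F$, and $k\in(0,m]$. For $\theta=(h,f)\in H\times\mathcal F$, put

$$v_i(\theta)=h(x_i),\qquad u_i(\theta)=f(x_i,h(x_i)),\qquad r(\theta)=v(\theta)-u(\theta).$$

Let $\Theta$ be a finite set of such pairs, all satisfying $\sum_iu_i\le k$.

We first assume that the residuals $r$ lie in a ball. We prove a bound that also allows the residuals to carry their own signs. This splitting of a coordinate is in the spirit of Talagrand's chopping maps [21, 3].

**Lemma 2** *Suppose that $\|r(\theta)-a\|_1\le Km$ on $\Theta$, for some $a\in\mathbb R^m$ and $K\ge1$. Fix $\epsilon\in\{-1,1\}^m$ and let $w_i=u_i+\epsilon_ir_i/2$. Then*

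$$b(w)\le b(v)+C\sqrt{dk\log(eKm/k)}.$$

*Proof.* We construct the partitions required by Lemma 1. For $n\ge0$, set

$$N=2^n,\qquad W=8KN^2m/k,\qquad I_i=[a_i-W,a_i+W].$$

Consider the levels $\ell_j=(j/N)^3$ for $1\le j<N$. For $\theta=(h,f)$, define

$$y_{ij}(\theta)=\inf\{s:f(x_i,s)>\ell_j\}-\ell_j\in[-\infty,\infty],$$

and let $\bar y_{ij}(\theta)$ be this value clipped to $I_i$.

Fix $j$. Draw a point $(x_i,s)$ by choosing $i$ uniformly and then $s-\ell_j$ uniformly in $I_i$. Under this measure, the $\ell_j$-level sets associated with $\theta$ and $\theta'$ differ on a set of measure

$$\frac1{2Wm}\sum_i|\bar y_{ij}(\theta)-\bar y_{ij}(\theta')|.$$

Apply (F3) with $\eta=k/(2WmN^3)$, partition $\Theta$ according to the approximating set, and take the common refinement over $j$. We obtain a partition $\mathcal A_n$ and numbers $y^0_{ij}(\theta)$, constant on its cells, such that

$$\log|\mathcal A_n|\le CNd\log(eKNm/k),\qquad\sum_i|\bar y_{ij}-y^0_{ij}|\le k/N^3\quad\text{for each }j.$$

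For $n=0$ there are no levels, and $\mathcal A_0=\{\Theta\}$. Define

$$g_{n,i}=27N^{-3/2}u_i+3\sum_j|\bar y_{ij}-y^0_{ij}|+6\cdot1_{|r_i-a_i|>W/2}.$$

For each $\theta$, at most $2Km/W=k/(4N^2)$ of the indicators are non-zero. Hence $\sum_ig_{n,i}\le\gamma_n:=32kN^{-3/2}$.

We now verify the hypothesis of Lemma 1. Suppose that $\kappa_i>0$, and use primes for values at $\theta'$. By symmetry, assume $\Delta u_i\ge0$, and put $\zeta=r_i'-r_i$. Then

$$|\Delta w_i|\le\Delta u_i+|\zeta|/2,\qquad|\Delta v_i|=|\Delta u_i-\zeta|.$$

Positivity of $\kappa_i$ forces $\zeta>0$, and so $\kappa_i\le\min\{3\zeta/2,\;2\Delta u_i-\zeta/2\}$. Consequently,

$$0<\zeta<4\Delta u_i\le4,\qquad\kappa_i\le3\zeta/2,\qquad\kappa_i\le|\Delta w_i|\le3\Delta u_i\le3. \tag{7}$$

Let $\theta$ and $\theta'$ share a cell of $\mathcal A_n$. There are three cases.

*No level lies strictly between $u_i'$ and $u_i$.* Their cube roots then differ by at most $1/N$, so $\Delta u_i\le3u_i^{2/3}/N$. By (7),
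$$\kappa_i|\Delta w_i|^{1/2}\le(3\Delta u_i)^{3/2}\le27N^{-3/2}u_i.$$

*The residual satisfies $|r_i-a_i|>W/2$.* By (7), $\kappa_i|\Delta w_i|^{1/2}\le3^{3/2}\le6$.

*Otherwise,* $u_i'<\ell_j<u_i$ for some $j$, and $|r_i-a_i|\le W/2$. Since $\zeta<4\le W/2$, both $r_i$ and $r_i'$ lie in $I_i$. The map $s\mapsto s-f(x_i,s)$ is non-decreasing. When $y_{ij}$ is finite, this map takes the value $y_{ij}$ at the endpoint of the level set. The same holds for $\theta'$, so

$$y_{ij}\le r_i<r_i'\le y_{ij}'.$$

These inequalities remain valid in the possible infinite cases $y_{ij}=-\infty$ and $y'_{ij}=+\infty$. Clipping to $I_i$ gives

$$\zeta\le\bar y_{ij}'-\bar y_{ij}\le|\bar y_{ij}-y^0_{ij}|+|\bar y'_{ij}-y^0_{ij}|,$$

while (7) gives $\kappa_i|\Delta w_i|^{1/2}\le3\zeta$.

Thus (3) holds in every case, and Lemma 1 yields

$$b(w)-b(v)\le C\sqrt{dk\log(eKm/k)}\,\sum_{n\ge1}2^{-n/4}\sqrt{n+1}.$$

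The series converges. □

It remains to remove the radius $K$. If a large radius is needed, the residuals are widely spread, and giving them independent signs gains more than Lemma 2 loses. The argument combines minoration with concentration, as in the proof of the majorizing measure theorem [21].

**Theorem 1 (Uniform contraction)** *Let $\mathcal F$ be $(\rho,d)$-regular, let $H$ be any set of real-valued functions, and fix $S_1=(x_1,\dots,x_m)$ and $\alpha\in(0,1]$. Let $G$ be a non-empty set of functions $x\mapsto f(x,h(x))$, with $f\in\mathcal F$ and $h\in H$, each having empirical mean at most $\alpha$ on $S_1$. Then*

$$\widehat{\mathfrak R}_{S_1}(G)\le\frac1\rho\,\widehat{\mathfrak R}_{S_1}(H)+C\sqrt{\frac{\alpha d\log(e/\alpha)}m}.$$

*Proof.* Rescale the scores so that $\rho=1$, and put $k=\alpha m$. Since there are finitely many sign vectors, it suffices to prove

$$b(u)\le b(v)+C\sqrt{dk\log(em/k)}$$

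for every finite $\Theta$ as above. As $b(u)\le k$ and $b(v)\ge0$, we may assume $d\le k\le m$.

Let $\theta(\sigma)$ maximize $\langle\sigma,u(\theta)\rangle$, and write $r_\sigma=r(\theta(\sigma))$. Define

$$\pi(K)=\max_{a\in\mathbb R^m}\Pr_\sigma\big[\|r_\sigma-a\|_1\le Km\big].$$

Let $K$ be the least element of $\{1,2,4,\dots\}$ with $\pi(K)\ge e^{-d/K}$. It exists because $\pi$ is eventually $1$. Choose $a$ attaining $\pi(K)$, and let $\Theta_0=\{\theta\in\Theta:\|r(\theta)-a\|_1\le Km\}$. For an independent uniform sign vector $\sigma'$, set

$$Q(\sigma,\sigma')=\max_{\theta\in\Theta_0}\Big[\langle\sigma,u(\theta)\rangle+\tfrac12\langle\sigma',r(\theta)\rangle\Big]-\max_{\theta\in\Theta}\langle\sigma,u(\theta)\rangle.$$

The signs $\epsilon_i=\sigma_i\sigma_i'$ are independent of $\sigma$. Conditioning on them and applying Lemma 2 to $\Theta_0$ gives

$$\mathrm EQ\le b(v)-b(u)+C\sqrt{dk\log(eKm/k)}. \tag{8}$$

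We next bound $\mathrm EQ$ from below. Let $J=1$ if $K=1$, and $J=\lceil e^{d/(2K)}\rceil$ otherwise. Draw $\sigma^1,\dots,\sigma^J$ successively and independently of $\sigma'$, taking $\sigma^j$ uniform on

$$\big\{\sigma:\ \theta(\sigma)\in\Theta_0,\ \ \|r_\sigma-r_{\sigma^l}\|_1>Km/2\ \text{ for all }l<j\big\}.$$

If $K\ge2$, minimality gives $\pi(K/2)<e^{-2d/K}$. So for every $K$, this set has probability at least

$$e^{-d/K}-(J-1)e^{-2d/K}\ge e^{-d/K}\big(1-e^{-d/(2K)}\big)\ge\frac{e^{-d}}{4K}.$$

The construction is therefore well defined, and each $\sigma^j$ has density at most $4Ke^d$ with respect to the uniform distribution.

Fix $\sigma'$ and let $\bar Q=\mathrm E_\sigma Q(\sigma,\sigma')$. Since $\|u\|_2^2\le\sum_iu_i\le k$, fact (F4) applies to both maxima defining $Q$. By the Cauchy–Schwarz inequality, $\mathrm E_\sigma e^{\lambda(Q-\bar Q)}\le e^{C\lambda^2k}$. Jensen's inequality and $J\le2e^d$ now give

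$$\mathrm E\max_{j\le J}Q(\sigma^j,\sigma')-\bar Q\le\inf_{\lambda>0}\frac{\log(4JKe^d)+C\lambda^2k}{\lambda}\le C\sqrt{dk\log(eK)}.$$

On the other hand, $\theta(\sigma^j)\in\Theta_0$ implies $Q(\sigma^j,\sigma')\ge\frac12\langle\sigma',r_{\sigma^j}\rangle$. If $K\ge2$, apply (F5) with $L=Km/2$. Since $\log J\ge d/(2K)$ and $d\le m$, we get

$$\mathrm E_{\sigma'}\max_j\langle\sigma',r_{\sigma^j}\rangle\ge c\sqrt{Kdm}\ge c\sqrt{Kdk}.$$

If $K=1$, this expectation is zero. In both cases,

$$\mathrm EQ\ge c(\sqrt K-1)\sqrt{dk}-C\sqrt{dk\log(eK)}. \tag{9}$$

Combining (8) and (9),

$$b(u)-b(v)\le C\sqrt{dk\log(em/k)}+\sqrt{dk}\,\Big[C\sqrt{\log(eK)}-c(\sqrt K-1)\Big].$$

The bracket is bounded above by an absolute constant for $K\ge1$. □

## 4 Theoretical guarantees

We can now prove the improvement of (1).

**Theorem 2** *Let $H$ be any set of real-valued functions and $\mathcal T$ any set of real-valued functions of pseudo-dimension at most $d$. Fix $\rho>0$ and $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $h\in H$ and $t\in\mathcal T$:*

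$$R(h,t)\le\widehat R_\rho(h,t)+\frac1\rho\Big(\mathfrak R_m^{D_1}(H)+\mathfrak R_m^{D_2}(H)\Big)+C\sqrt{\frac dm}+\sqrt{\frac{\log(1/\delta)}{2m}},$$

$$R(h,t)\le\widehat R_\rho(h,t)+\frac1\rho\Big(\widehat{\mathfrak R}_{S_1}(H)+\widehat{\mathfrak R}_{S_2}(H)\Big)+C\sqrt{\frac dm}+3\sqrt{\frac{\log(2/\delta)}{2m}}.$$

*Proof.* Let $\mathcal L$ be the class of $[0,1]$-valued functions

$$(x,x')\mapsto\tfrac12\big[\Phi_\rho(t(x)-h(x))+\Phi_\rho(h(x')-t(x'))\big].$$

Such a function has expectation at least $R(h,t)$ and empirical mean $\widehat R_\rho(h,t)$. Rademacher complexity is subadditive and is unchanged by $g\mapsto1-g$. Theorem 1 with $\alpha=1$, applied to the two families in (2), therefore gives

$$2\widehat{\mathfrak R}_S(\mathcal L)\le\frac1\rho\Big(\widehat{\mathfrak R}_{S_1}(H)+\widehat{\mathfrak R}_{S_2}(H)\Big)+C\sqrt{\frac dm}. \tag{10}$$

Both inequalities follow from (F1). □

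For $\tau\in(0,1)$, a top $\tau$-quantile of $h$ is a number $q_h$ with $D'(h>q_h)\le\tau\le D'(h\ge q_h)$. More generally, suppose that $\mathcal X$ is partitioned into $d$ groups, such as queries, and let $q_h(x)$ be the quantile within the group of $x$. The error at the top is $R(h)=R(h,q_h)$. All the functions $q_h$ lie in one vector space of dimension $d$, which gives the following.

**Corollary 1 (Margin bounds with one quantile per group)** *For $d$ groups, both bounds of Theorem 2 hold with $R(h)$ on the left and $\widehat R_\rho(h,q_h)$ on the right, simultaneously for all $h\in H$ and $\tau\in(0,1)$.*

The additional terms shrink when only a small fraction of the items is selected. Write

$$\mathfrak c_j=\frac{\mathfrak R_m^{D_j}(H)}\rho,\qquad\mathfrak c=\mathfrak c_1+\mathfrak c_2,\qquad\Lambda=\frac{d\log(e/\tau)+\log(1/\delta)}m,$$

and let $\varepsilon=C\big(\sqrt{(\tau+\mathfrak c)\Lambda}+\Lambda\big)$ for a sufficiently large $C$.

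**Theorem 3** *In the setting of Theorem 2, assume that $\mathcal T$ is closed under adding constants, and fix $\tau\in(0,1)$. With probability at least $1-\delta$, all $h\in H$ and $t\in\mathcal T$ with $D'(h>t)\le\tau$ satisfy*

$$R(h,t)\le\widehat R_\rho(h,t)+\mathfrak c+\varepsilon.$$

*Proof.* For $j=1,2$, let $G_j$ consist of the functions $\Phi_\rho(t-h)$ with $D_j$-mean at most $2\tau$, and put $X_j=\mathfrak R_m^{D_j}(G_j)$. Let $\alpha$ be the larger of $\tau$ and the supremum of their empirical means on $S_j$. By (F1), $\mathrm E\alpha\le3\tau+2X_j$. Theorem 1 and Jensen's inequality give

$$X_j\le\mathfrak c_j+C\sqrt{(3\tau+2X_j)\Lambda}.$$

This implies $X_j\le2\mathfrak c_j+C(\tau+\Lambda)$. Substituting back, $X_j\le\mathfrak c_j+C\sqrt{(\tau+\mathfrak c)\Lambda}+C\Lambda$. Functions in $G_j$ have variance at most $2\tau$. Apply (F1) and (F2) to both classes and both signs, with $s=\log(4/\delta)$. With probability at least $1-\delta$,

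$$\sup_{g\in G_j}\big|\mathrm E_{D_j}g-\widehat{\mathrm E}_{S_j}g\big|\le2\mathfrak c_j+\varepsilon\qquad(j=1,2).$$

On this event, fix $h$ and $t$, and let $g_s=\Phi_\rho(t+s-h)$ for $s\ge0$. The $D_1$-mean of $g_s$ is continuous in $s$ and decreases to zero. Hence some $g_s\in G_1$ has mean $\min\{\mathrm E_{D_1}g_0,2\tau\}$. Since $g_0\ge1_{h\ge t}$ and $g_s\le g_0$,

$$\min\{D_1(h\ge t),2\tau\}\le\widehat A(h,t)+2\mathfrak c_1+\varepsilon. \tag{11}$$

Now assume $D'(h>t)\le\tau$, so that $D_j(h>t)\le2\tau$ for both $j$. The function $g_\rho=1-\Phi_\rho(h-t)$ is at most $1_{h>t}$ and thus belongs to $G_2$. Therefore

$$D_2(h\le t)\le1-\mathrm E_{D_2}g_\rho\le\widehat B(h,t)+2\mathfrak c_2+\varepsilon. \tag{12}$$

The left side of (11) is at least $D_1(h>t)$. Averaging (11) and (12) completes the proof. □

Like the corollary in [6], Corollary 1 evaluates the empirical loss at the unknown quantile. For a single group this can be avoided, with no assumption on ties or densities. The function

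$$s\mapsto\tfrac12\big(\widehat A(h,s)+1-\widehat B(h,s)\big)$$

is a smoothed fraction of the sample scoring above $s$. It decreases continuously from $1$ to $0$. Let $\tilde q_h$ be any point at which it equals $\tau$.

**Corollary 2 (Margin bound at an empirical quantile)** *Consider a single group, take $d=1$, and fix $\tau\in(0,1)$. With probability at least $1-\delta$, for all $h\in H$,*

$$R(h)\le\widehat R_\rho(h,\tilde q_h)+2\max\{\mathfrak c_1,\mathfrak c_2\}+\varepsilon.$$

*Proof.* Write $q=q_h$. The definition of a quantile gives

$$D_2(h<q)\le1-2\tau+D_1(h\ge q),\qquad D_1(h>q)\le2\tau-1+D_2(h\le q).$$

Also $D_1(h>q)\le2\tau$, so $R(h)\le\tau+\frac12$. Together, these imply

$$R(h)\le\min\{D_1(h\ge q),2\tau\}+\tfrac12-\tau,\qquad R(h)\le D_2(h\le q)-\tfrac12+\tau.$$

If $\tilde q_h\le q$, use the first bound, (11) at $t=q$, and $\widehat A(h,q)\le\widehat A(h,\tilde q_h)$. Otherwise, use the second bound, (12) at $t=q$, and $\widehat B(h,q)\le\widehat B(h,\tilde q_h)$. The claim follows because, by the definition of $\tilde q_h$,

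$$\widehat A(h,\tilde q_h)+\tfrac12-\tau=\widehat B(h,\tilde q_h)-\tfrac12+\tau=\widehat R_\rho(h,\tilde q_h).\qquad\square$$

## 5 Optimality and examples

### 5.1 Lower bound

By (10) and (F1), $\mathrm E\sup_{h,t}[R(h,t)-\widehat R_\rho(h,t)]\le\mathfrak c+C\sqrt{d/m}$. Both terms are needed at once.

**Proposition 1** *For all $\rho>0$, integers $m\ge d\ge1$ and $\mathfrak c_0\in[0,1/4]$, there are $D$, $H$ with $\mathfrak c=\mathfrak c_0$, and a vector space $\mathcal T$ of dimension $d$, such that*

$$\mathrm E\sup_{h\in H,\,t\in\mathcal T}\big[R(h,t)-\widehat R_\rho(h,t)\big]\ge\mathfrak c_0+c\sqrt{d/m}.$$

*Proof.* Fix $\eta>0$ and let $p=2\mathfrak c_0/(1+\eta)\le1/2$. Let $\mathcal X$ consist of $[0,1]$ and additional points $z_1,\dots,z_d,z_-,z_+$. The preferred item is always $z_+$. The other item is uniform on $[0,1]$ with probability $p$, equals each $z_j$ with probability $1/(2d)$, and equals $z_-$ otherwise.

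Let $\mathcal T$ be the space of functions supported on $\{z_1,\dots,z_d\}$. Let $H$ consist of the functions with $h(z_\pm)=\pm\rho$ and $h(z_j)=0$ that equal $-\rho$ on a finite subset of $[0,1]$ and $\eta\rho$ on the rest of $[0,1]$. Then $\mathfrak c_2=0$ and $\mathfrak c_1=p(1+\eta)/2=\mathfrak c_0$.

Choose $h$ equal to $-\rho$ on the sampled points of $[0,1]$. Let $n_j$ count the occurrences of $z_j$. Set $t(z_j)=-\rho$ if $n_j<m/(2d)$, and $t(z_j)=\rho$ otherwise. Then

$$R(h,t)-\widehat R_\rho(h,t)=\frac{\mathfrak c_0}{1+\eta}+\frac1{2m}\sum_{j=1}^d\Big(\frac m{2d}-n_j\Big)_+.$$

Each $n_j$ is binomial with variance $\nu\ge m/(4d)\ge1/4$, and its fourth central moment is at most $3\nu^2+\nu\le7\nu^2$. Hölder's inequality gives $\mathrm E|n_j-\mathrm En_j|\ge\sqrt{\nu/7}$. The last term therefore has mean at least $c\sqrt{d/m}$. Taking $\eta$ small enough and halving $c$ proves the claim. □

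### 5.2 Kernel-based hypotheses

Let $H=\{h_0+\mathbf w\cdot\varphi:\|\mathbf w\|\le B\}$, where $h_0$ is any fixed scoring function and $\varphi$ is a feature map with $\|\varphi(x)\|\le1$. The term $h_0$ does not affect the Rademacher complexity, so $\mathfrak c\le2B/(\rho\sqrt m)$. Let $\mathcal T$ be the span of $d$ arbitrary features, including the constant one, with no regularization. Theorem 2 gives

$$R(h,t)-\widehat R_\rho(h,t)\le\frac{2B/\rho+C\sqrt d+\sqrt{\frac12\log(1/\delta)}}{\sqrt m}.$$

In contrast, even for $d=1$, the bound (1) is vacuous once $\sup|h_0|\ge\rho\sqrt m/2$.

In two-stage ranking, the learned correction may vanish outside a fixed candidate set of $D'$-mass $O(\tau)$. Then $\mathfrak c=O\big((B/\rho)\sqrt{\tau/m}\big)$. By Theorem 3, for $\eta\in(0,1)$, a sample size of order

$$\frac{B^2/\rho^2+d\log(e/\tau)+\log(1/\delta)}{\eta^2\tau}$$

suffices to make the gap at the top $\tau$-quantile at most $\eta\tau$. The bound (1) requires a sample size growing as $1/\tau^2$.

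## 6 Conclusion

Choosing a threshold function from a class of pseudo-dimension $d$ adds $\Theta(\sqrt{d/m})$ to the Rademacher margin bound in the worst case, whatever the margin and the range of the scores. We have not optimized the constant $C$, so (1) may remain numerically better when the threshold is constant and $M/\rho$ is small. Finding the best constant, and deciding whether monotonicity is needed in Theorem 1, are left open.
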